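# Distribution sensitivity of conic recourse problems: beyond the exponent one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage stochastic programs with polyhedral first stage, complete conic recourse and a random right-hand side of dimension $N$. All distributions have finite mean. The original one has a density of order $O((1+|z|)^{-N})$ that is bounded away from zero near an optimal tender. For linear recourse, solution sets are known to be Hölder continuous in the distribution with exponent $1/2$, and no better. We prove that this rate is attained, in the worst case over the first-stage data, exactly when the recourse function is nondifferentiable on a set of positive $(N-1)$-dimensional measure. With $m<N$ recourse variables and almost all recourse data, this cannot happen unless the cone of dual variables has a face of dimension $m+1$. For recourse given by one linear matrix inequality, and almost all data, the critical exponent is $1/2$ if $m+1$ is a triangular number and at least $3/5$ otherwise. We bound it below explicitly in terms of $m$. For $m\ge2$ and sufficiently large matrices, the bound is exact on a set of data of positive measure.

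*AMS Subject Classifications:* 90C15, 90C31, 90C22.

*Key words:* Stochastic programming, quantitative stability, semidefinite recourse, probability metric, Sobolev regularity.

## 1. Introduction

This paper is concerned with the rate at which optimal solutions of a two-stage stochastic program react to a change of the probability distribution. The model is

$$\min\{c^Tx+Q_\mu(Tx):x\in X\},\qquad Q_\mu(w):=\int_E f(z-w)\,\mu(dz).\tag{1.1}$$

Here $E$ is a Euclidean space of dimension $N$, $X$ is a nonempty convex polyhedron, $T$ is linear, and $\mu$ belongs to the set $\mathcal P_1$ of probability measures on $E$ with finite mean. The recourse function is

$$f(z):=\inf\{q^Ty:y\in\mathbb R^m,\ Wy-z\in K^*\},\tag{1.2}$$

where $K\subset E$ is a closed convex cone with nonempty interior, $K^*$ is its dual cone, $W:\mathbb R^m\to E$ is linear and $1\le m<N$. An orthant gives linear recourse. The cone $\mathbb S^n_+$ of positive semidefinite matrices gives a linear matrix inequality.

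We call $(W,q)$ *admissible* if $W$ is injective, $K\cap\ker W^*=\{0\}$ (complete recourse) and $q\in W^*(\operatorname{int}K)$ (strict dual feasibility). The admissible pairs form an open set, and "almost all" refers to Lebesgue measure on it. For such pairs, duality gives

$$f(z)=\max\{\langle z,u\rangle:u\in D\},\qquad D:=\{u\in K:W^*u=q\},\tag{1.3}$$

with $D$ compact. Let $\psi(\mu)$ be the solution set of (1.1). Our hypotheses on the original distribution are:

**(A1)** $\mu\in\mathcal P_1$ has a density $\theta$ such that $(1+|z|)^N\theta(z)$ is bounded.

**(A2)** There is $\bar x\in\psi(\mu)$ such that $\theta$ is bounded away from zero near $T\bar x$.

The perturbed distribution $\nu\in\mathcal P_1$ is arbitrary and may be discrete. We use the bounded Lipschitz metric

$$\beta(\mu,\nu):=\sup\Big\{\int g\,d(\mu-\nu):\ \sup|g|+\operatorname{Lip}g\le1\Big\}$$

and the Wasserstein distances $\ell_\sigma$ of order $\sigma\in[1,\infty)$. Note that $\beta\le\ell_1\le\ell_\sigma$. Let $d_H$ be the Hausdorff distance. The *critical exponent* $\gamma(f)$ is the supremum of all $\gamma$ with the following property: whenever $c,T,X,\mu$ satisfy (A1) and (A2), there is $L$ such that

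$$\psi(\nu)\ne\emptyset\quad\text{and}\quad d_H(\psi(\nu),\psi(\mu))\le L\,\beta(\mu,\nu)^\gamma$$

for all $\nu$ with $\beta(\mu,\nu)$ sufficiently small.

Römisch and Schultz [18] obtained estimates of this type for separable recourse, with exponent $1/2$ for uniformly bounded supports. Their Example 4.6 shows that this exponent cannot be increased. The theory was extended to complete linear recourse in [19, 21], and the square root remains the rate that the general theory provides under quadratic growth [15, 17]. We ask which recourse problems are responsible for it, and what the rate is for the others. The answer has three parts.

(i) Say that $f$ has a *kink* if its points of nondifferentiability have positive $(N-1)$-dimensional Hausdorff measure. The rate $\beta^{1/2}$ is attained in some model (1.1) satisfying (A1) and (A2) if and only if $f$ has a kink. For semialgebraic $D$, the absence of kinks is equivalent to $\gamma(f)>1/2$ (Corollary 3.4).

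(ii) If $K$ has no face of dimension $m+1$, then $f$ has no kink for almost all admissible data (Theorem 4.2). No further assumption on $K$ is needed.

(iii) Let $K=\mathbb S^n_+$. Write $m+1=\tfrac12r(r+1)+i$ with $0\le i\le r$, and put

$$\delta_m:=\min\{i/2,\ r+1-i\},\qquad\gamma_m:=\frac{1+\delta_m}{2+\delta_m}.\tag{1.4}$$

Then $\gamma(f)\ge\gamma_m$ for almost all admissible data. If $i=0$ or $3i\ge2r+2$, equality holds almost everywhere. In the other cases it holds almost everywhere in a nonempty open set, provided that $m\ge2$ and $n\ge r+2$ (Theorem 5.3).

The first values are:

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\gamma_m$ | 1/2 | 3/5 | 2/3 | 1/2 | 3/5 | 2/3 | 2/3 | 1/2 | 3/5 | 2/3 | 5/7 | 2/3 | 1/2 |

Outside a set of integers of density zero, $\gamma_m\to1$. Moreover, if $m+1$ is not triangular, then for almost all data the solution sets satisfy a Lipschitz estimate at $\mu$ with respect to $\ell_\sigma$ for every $\sigma>3$. For linear recourse such an estimate fails, in general, for every finite $\sigma$.

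Lipschitz estimates of a different kind are due to Shapiro [22] and to Römisch and Schultz [20]. They measure the perturbation through the subgradients of $Q_\nu-Q_\mu$, or by a related Kolmogorov–Smirnov distance. We use their reduction to subgradients. The remaining difficulty is that the dual solution mapping $z\mapsto\partial f(z)$ is never continuous everywhere.

Semidefinite recourse was introduced in [4], and its qualitative stability is studied in [6]. Recent work treats the stability of optimal values under problem-dependent transport costs [14] and first-order sensitivity of distributionally robust models with conic recourse [24]. To our knowledge, no exponent above $1/2$ with respect to $\beta$ or $\ell_1$ has been established for such models.

That conic programs generically have unique solutions is well known [1, 13]. We need to know how large the set of right-hand sides with *nearly* nonunique solutions is. For the largest eigenvalue ($m=1$) this is answered by the non-crossing rule of von Neumann and Wigner [11]. Our main tool is a Sobolev estimate for the solution mapping that covers general $m$ (Theorem 4.4). Its proof integrates over the optimality conditions, in the spirit of the integral geometry of Amelunxen and Bürgisser [3].

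Section 2 collects facts on the oscillation of subgradients. Section 3 turns them into upper and lower estimates for solution sets. Section 4 contains the regularity results for conic programs, and Section 5 establishes their sharpness in the semidefinite case.

## 2. On the oscillation of subgradients

In Sections 2 and 3, $D\subset E$ is any compact convex set of diameter $\rho>0$, and $f$ is its support function. We denote open balls by $B(z,t)$ and put $B:=B(0,1)$. The notation $A\lesssim A'$ means $A\le CA'$ with a constant that does not depend on the running variables.

Let $\Sigma$ be the set where $f$ is not differentiable. Let $\Delta f$ be the distributional Laplacian, which is a nonnegative Radon measure. Put

$$\omega(z,t):=\operatorname{diam}\bigcup_{z'\in B(z,t)}\partial f(z'),\qquad\kappa(z):=\sup_{t>0}\frac{\omega(z,t)}t .$$

Both functions are lower semicontinuous in $z$, and $\omega(z,t)\downarrow\operatorname{diam}\partial f(z)$ as $t\downarrow0$. For $a>0$,

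$$\omega(az,at)=\omega(z,t),\qquad\kappa(az)=\kappa(z)/a.\tag{2.1}$$

**Example 2.1.** Let $f(z)=|z|$. Then $\omega(z,t)\le4t/|z|$, and $\omega(z,t)=2$ for $|z|<t$. Thus a mass of order $t^N$ can be moved over a distance of order $t$ so that its subgradients change by a fixed amount. For $N=1$ this is the mechanism behind [18, Example 4.6].

**Definition 2.2.** Let $p\ge1$. We call $f$ *$p$-regular* if
$$\operatorname{vol}\{z\in B:\kappa(z)>\lambda\}\lesssim\lambda^{-p}\qquad(\lambda>0).$$
We call $f$ *$p$-singular* if, for some $\varepsilon>0$ and all small $t>0$,
$$\operatorname{vol}\{z\in B:\omega(z,t)>\varepsilon\}\gtrsim t^p.$$

By (2.1), any ball centred at the origin may replace $B$. Both properties depend on $D$ only up to affine isomorphism, since such an isomorphism changes $f$ only by a linear substitution, a linear summand and dummy variables. The function in Example 2.1 is $N$-regular and $N$-singular.

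The next lemma is standard. It gives a form, for convex functions, of the pointwise maximal inequalities for Sobolev functions (cf. [10]).

**Lemma 2.3.** *With constants depending only on $N$,*
$$\omega(z,t)\lesssim t^{1-N}\Delta f(B(z,3t)),\qquad\Delta f(B(z,t))\lesssim t^{N-1}\omega(z,2t).$$

**Proof.** We show this for every finite convex function, so we may take $z=0$ and $t=1$. The Hessian is a positive semidefinite matrix measure, hence its variation is dominated by $\Delta f$. Two applications of Poincaré's inequality give an affine function $l$ with $\|f-l\|_{L^1(B(0,3))}\lesssim\Delta f(B(0,3))$. The Lipschitz constant of the convex function $f-l$ on $B(0,3/2)$ is at most a multiple of this norm [8, Section 6.3]. This is the first estimate.

For the second, take $g\in\partial f(0)$ and a smooth $\phi\ge1_B$ supported in $B(0,2)$. Then use $\int\phi\,d\Delta f=-\int\langle\nabla\phi,\nabla f-g\rangle\,dz$. □

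By Fubini's theorem, the first estimate gives, for Borel sets $A$,

$$\int_A\omega(z,t)\,dz\lesssim t\,\Delta f(A+3tB).\tag{2.2}$$

**Proposition 2.4.**

(a) *$f$ is $1$-regular. If $\Delta f\in L^p_{\rm loc}$ with $p>1$, then $f$ is $p$-regular.*

(b) *$f$ has a kink if and only if $\Delta f(\Sigma)>0$. In this case $f$ is $1$-singular.*

(c) *If $f$ has no kink, then $\operatorname{vol}\{z\in B:\omega(z,t)>\varepsilon\}=o(t)$ as $t\downarrow0$, for each $\varepsilon>0$.*

(d) *If $f$ has no kink and $D$ is semialgebraic, then $f$ is $p$-regular for some $p>1$.*

**Proof.** (a) By Lemma 2.3, on $B$ the function $\kappa$ is bounded by $\rho$ plus a multiple of the maximal function of $\Delta f|_{4B}$. Apply the Hardy–Littlewood inequalities.

(b) By Lemma 2.3, $\limsup_{t\downarrow0}t^{1-N}\Delta f(B(z,t))$ lies between two positive multiples of $\operatorname{diam}\partial f(z)$. A lower (upper) bound for this density on a Borel set gives a lower (upper) bound for $\Delta f$ by a corresponding multiple of $\mathcal H^{N-1}$ on that set [2, Theorem 2.56]. This proves the equivalence. It also proves

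$$\Delta f(A\setminus\Sigma)=0\quad\text{for Borel sets }A\text{ with }\mathcal H^{N-1}(A)<\infty.\tag{2.3}$$

If $f$ has a kink, then by homogeneity $\{z\in\frac12B:\operatorname{diam}\partial f(z)>\varepsilon\}$ has positive $\mathcal H^{N-1}$-measure for some $\varepsilon>0$. Covering this set requires $\gtrsim t^{1-N}$ balls of radius $t$. Its $t$-neighbourhood therefore has volume $\gtrsim t$, and $\omega(\cdot,t)>\varepsilon$ there.

(c) Let $A_t$ be the set in question. By (2.2), $\varepsilon\operatorname{vol}A_t\lesssim t\,\Delta f(A_t+3tB)$. The bounded sets $A_t+3tB$ decrease as $t\downarrow0$. A point $z$ in all of them satisfies $\omega(z,4t)>\varepsilon$ for all $t$, so it lies in $\Sigma$. Hence $\Delta f(A_t+3tB)\to0$.

(d) The function $f$ is $C^2$ outside a closed semialgebraic set of dimension less than $N$. Such a set has locally finite $\mathcal H^{N-1}$-measure, so by (b) and (2.3) it carries no mass of $\Delta f$. Thus $\Delta f$ is a locally integrable semialgebraic function.

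By [7], the volume of $\{z\in B:\Delta f(z)>\lambda\}$ is a polynomial in globally subanalytic functions of $\lambda$ and their logarithms. As $\lambda\to\infty$, it therefore either vanishes or is asymptotic to $C\lambda^{-a}(\log\lambda)^j$ with an integer $j\ge0$. Integrability forces $a>1$. So $\Delta f\in L^p(B)$ for some $p>1$, and homogeneity together with (a) completes the proof. □

## 3. Upper and lower estimates for solution sets

Throughout this section (A1) and (A2) are in force. Put $\bar w:=T\bar x$, and let $\eta(\nu)$ be the Lipschitz constant of $Q_\nu-Q_\mu$ on $B(\bar w,1)$. The first result carries the arguments of [19–22] over to nonpolyhedral $D$.

**Proposition 3.1.** *If $\eta(\nu)$ is sufficiently small, then $\psi(\nu)\neq\emptyset$ and $d_H(\psi(\nu),\psi(\mu))\lesssim\eta(\nu)$.*

**Proof.** Fix $u_0\in D$, put $E_0:=\operatorname{span}(D-u_0)$, and let $\pi$ be the orthogonal projection onto $E_0$.

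Choose a smooth, compactly supported $\phi$ with $0\le\phi\le\theta$ and $\phi(\bar w)>0$. Then $Q_\mu$ is the sum of a convex function and the smooth function $w\mapsto\int f(z)\phi(z+w)\,dz$. The second derivative of the latter at $\bar w$ in direction $e$ is $\int\phi(z+\bar w)\,\partial_e^2f(dz)$. If this is zero, the measure $\partial^2_ef$ vanishes near the origin, so $f$ is affine there in direction $e$. Then $f(e)+f(-e)=0$, that is, $e\perp E_0$. Hence $Q_\mu$ is strongly convex on $\bar w+E_0$ near $\bar w$.

The function $Q^0_\nu(w):=Q_\nu(w)+\langle u_0,w\rangle$ depends only on $\pi w$. For $\chi\in E_0$, let $h(\chi)$ and $Y(\chi)$ be the optimal value and the solution set of
$$\min\{(c-T^*u_0)^Tx:x\in X,\ \pi Tx=\chi\}.$$
At $\bar\chi:=\pi\bar w$ this linear program is solved by $\bar x$. So $h$ is a proper polyhedral function. By Hoffman's theorem, $Y$ is Lipschitz continuous with respect to $d_H$ on $\operatorname{dom}h$, where its values are nonempty.

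With $F_\nu:=h+Q_\nu^0$ on $E_0$ we have $\psi(\nu)=Y(\operatorname{argmin}F_\nu)$. Strong convexity gives $\alpha>0$ and $t_0\in(0,1)$ such that

$$F_\mu(\chi)\ge F_\mu(\bar\chi)+\alpha|\chi-\bar\chi|^2\qquad(|\chi-\bar\chi|\le t_0).\tag{3.1}$$

On this ball, $F_\nu(\chi)-F_\nu(\bar\chi)\ge\alpha|\chi-\bar\chi|^2-\eta(\nu)|\chi-\bar\chi|$. If $\eta(\nu)<\alpha t_0$, the closed convex function $F_\nu$ therefore has minimizers, all within $\eta(\nu)/\alpha$ of $\bar\chi$. The Lipschitz property of $Y$ completes the proof. □

Splitting $E$ into dyadic shells, we obtain from (A1), for Borel functions $\phi\ge0$ and uniformly in $w\in B(\bar w,1)$,

$$\int\phi(z-w)\,\mu(dz)\lesssim\sum_{j\ge0}\int_B\phi(2^jz)\,dz.\tag{3.2}$$

**Theorem 3.2.** *Assume* (A1) *and* (A2). *For $\nu\in\mathcal P_1$ with $\beta:=\beta(\mu,\nu)$ sufficiently small, $\psi(\nu)$ is nonempty, and $d:=d_H(\psi(\nu),\psi(\mu))$ satisfies the following estimates.*

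(a) *If $f$ is $p$-regular, then $d\lesssim\beta^{p/(p+1)}$.*

(b) *If $f$ is $p$-regular with $p>1$, and $\sigma>p/(p-1)$, then $d\lesssim\ell_\sigma(\mu,\nu)$.*

(c) *If $f$ has no kink, then $d=o(\beta^{1/2})$ as $\beta\to0$.*

**Proof.** It suffices to estimate $\eta(\nu)$. Let $g$ be a Borel selection of $\partial f$. Then $\nabla Q_\nu(w)=-\int g(z-w)\,\nu(dz)$ for almost all $w$. For every coupling $(z,z')$ of $\mu$ and $\nu$ it follows that
$$\eta(\nu)\le\sup_{w\in B(\bar w,1)}\mathbb E\,R_w,\qquad R_w:=|g(z'-w)-g(z-w)|\le\min\{\rho,\ \kappa(z-w)|z-z'|\}.$$
If $f$ is $p$-regular, then (2.1) and (3.2) give

$$\mathbb P(\kappa(z-w)>\lambda)\lesssim\sum_j(2^j\lambda)^{-p}\lesssim\lambda^{-p}.\tag{3.3}$$

(a) By Kantorovich–Rubinstein duality there is a coupling with $\mathbb E\min\{1,|z-z'|\}\le2\beta$. We truncate as is usual under margin conditions (cf. [5]). For $\lambda\ge\rho$,
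$$R_w\le\lambda\min\{1,|z-z'|\}+\rho\,1_{\{\kappa(z-w)>\lambda\}}.$$
Thus $\eta(\nu)\lesssim\lambda\beta+\lambda^{-p}$. Take $\lambda=\beta^{-1/(p+1)}$. Since $p=1$ is always permitted, this also shows that Proposition 3.1 applies for small $\beta$.

(b) The exponent conjugate to $\sigma$ is less than $p$. Use (3.3) and Hölder's inequality.

(c) Take the coupling from (a), and let $\varepsilon>0$ and $\lambda\ge\rho$. If $R_w>\lambda\min\{1,|z-z'|\}$, then $|z-z'|<\rho/\lambda$ and $\kappa(z-w)>\lambda$. Hence
$$R_w\le\lambda\min\{1,|z-z'|\}+\varepsilon\,1_{\{\kappa(z-w)>\lambda\}}+\rho\,1_{\{\omega(z-w,\rho/\lambda)>\varepsilon\}}.$$
By (2.1), (3.2) and Proposition 2.4(c), the last event has probability $o(1/\lambda)$, uniformly in $w$. So $\eta(\nu)\le2\lambda\beta+(C\varepsilon+o(1))/\lambda$, with $C$ independent of $\varepsilon$. The choice $\lambda=(\varepsilon/\beta)^{1/2}$ gives $\limsup_{\beta\to0}\eta(\nu)\beta^{-1/2}\le(2+C)\varepsilon^{1/2}$. Let $\varepsilon\to0$. □

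For the converse we use the *unconstrained model*, in which $X=E$ and $T$ is the identity. If $\mu$ satisfies (A1) and $\theta$ is bounded away from zero near a point $\bar x$, then (A2) holds in this model with $c=-\nabla Q_\mu(\bar x)$.

**Theorem 3.3.** *Let $f$ be $p$-singular, and consider the unconstrained model under* (A1) *and* (A2). *For small $t>0$ there are $\nu_t\in\mathcal P_1$ and $x_t\in\psi(\nu_t)$ with*
$$\operatorname{dist}(x_t,\psi(\mu))\gtrsim t^p,\qquad\ell_\sigma(\mu,\nu_t)\lesssim t^{1+p/\sigma}\quad(1\le\sigma<\infty).$$
*Consequently $\gamma(f)\le p/(p+1)$, and the estimate in Theorem* 3.2(b) *fails for $\sigma<p/(p-1)$, where $1/0:=\infty$.*

**Proof.** After a translation, $\bar x=0$ and $\theta\ge\theta_0>0$ on $B(0,2t_1)$. In the notation of Proposition 3.1, the objective is constant along $E_0^\perp$, and $\psi(\mu)=E_0^\perp$.

The points $z\in B(0,t_1)\setminus\Sigma$ with $\omega(z,t)>\varepsilon$ have volume $\gtrsim t^p$. Put $\varepsilon_1:=\varepsilon/(4\sqrt N)$ and $M:=\rho/\varepsilon_1$. For each such $z$ there are $z'\in B(z,t)$, $g\in\partial f(z')$ and a signed coordinate vector $e$ with $\langle g-\nabla f(z),e\rangle>2\varepsilon_1$. For $g'\in\partial f(z+Mte)$, monotonicity gives $\langle g'-g,\ z+Mte-z'\rangle\ge0$, and hence $\langle g'-g,e\rangle\ge-\varepsilon_1$.

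There are only $2N$ choices of $e$. So for one of them there is a Borel set $A\subset B(0,t_1)$, whose volume is a fixed positive multiple of $t^p$, on which
$$\langle\nabla f(z+Mte)-\nabla f(z),e\rangle>\varepsilon_1.$$
The vector
$$b:=\theta_0\int_A\big(\nabla f(z+Mte)-\nabla f(z)\big)\,dz$$
lies in $E_0$ and satisfies $t^p\lesssim|b|\lesssim t^p$. By (3.1), the program with cost $c-b$ and measure $\mu$ has a solution $x_t\in E_0$ with $|x_t|\le|b|/\alpha<t_1$. As $Q_\mu$ is differentiable, $c+\nabla Q_\mu(x_t)=b$.

Form $\nu_t$ from $\mu$ by translating the part with density $\theta_01_{A+x_t}$ by the vector $Mte$. This gives the bound for $\ell_\sigma$. Moreover $\nabla Q_{\nu_t}(x_t)=\nabla Q_\mu(x_t)-b=-c$, so $x_t\in\psi(\nu_t)$. Finally, (2.1), (2.2) and (3.2) yield
$$|b|=|\nabla Q_\mu(x_t)-\nabla Q_\mu(0)|\le\int\omega(z,2|x_t|)\,\mu(dz)\lesssim|x_t|=\operatorname{dist}(x_t,\psi(\mu)).\qquad\square$$

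Combining these theorems with Proposition 2.4 gives the following.

**Corollary 3.4.** *Under* (A1) *and* (A2), *$d_H(\psi(\nu),\psi(\mu))=O(\beta(\mu,\nu)^{1/2})$ as $\beta(\mu,\nu)\to0$. If $f$ has a kink, this order is attained in the unconstrained model. Otherwise $O$ can be replaced by $o$. If $D$ is semialgebraic, then $\gamma(f)>1/2$ if and only if $f$ has no kink.* □

The support function of a polytope with more than one point has a kink. Linear recourse is therefore the worst case.

## 4. Regularity of conic value functions

We return to (1.2). Fix an injective $W$ with $K\cap\ker W^*=\{0\}$. Put $\Omega:=W^*(\operatorname{int}K)$, and write $f_q$ and $D_q$ for $q\in\Omega$.

Let $\Pi$ be the metric projection onto $K$. By Moreau's decomposition, $v\mapsto(u,s):=(\Pi v,\Pi v-v)$ parametrizes all pairs $u\in K$, $s\in K^*$ with $\langle u,s\rangle=0$. The optimality conditions of (1.2) and (1.3) thus read $\Psi(v,y)=(q,z)$, where
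$$\Psi(v,y):=(W^*\Pi v,\ Wy+v-\Pi v).$$
This is a normal map in the sense of Robinson [16].

For almost all $v$, the derivative $J=\Pi'(v)$ exists and is symmetric, with eigenvalues $j_1,\dots,j_N\in[0,1]$. Represent $W$ as an $N\times m$ matrix in an orthonormal eigenbasis of $J$. For $I\subset\{1,\dots,N\}$ let $W_I$ consist of the rows indexed by $I$. For $k\in\{m,m+1\}$ put

$$G_k(v):=\sum_{|I|=k}w_I\det(W_I^TW_I),\qquad w_I:=\prod_{l\in I}j_l\prod_{l\notin I}(1-j_l).\tag{4.1}$$

The next proof shows that $G_k$ does not depend on the choice of the eigenbasis.

**Lemma 4.1.** *Preimages under $\Psi$ of compact subsets of $\Omega\times E$ are bounded. For every Borel function $\phi\ge0$ vanishing outside $\Omega\times E$,*

$$\iint\phi(\Psi(v,y))\,G_m(v)\,dv\,dy\le\iint\phi(q,z)\,dz\,dq,\tag{4.2}$$

$$\iint\phi(q,z)\,\Delta f_q(dz)\,dq\le\iint\phi(\Psi(v,y))\,G_{m+1}(v)\,dv\,dy.\tag{4.3}$$

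**Proof.** For $0\le\tau\le1$ let
$$f_{q,\tau}(z):=\max_{u\in D_q}\{\langle z,u\rangle-\tfrac\tau2|u|^2\},\qquad\Psi_\tau(v,y):=\Psi(v,y)+(0,\tau\Pi v).$$
For $q\in\Omega$, Slater's condition holds. Hence $u$ is a maximizer if and only if $u=\Pi v$ for some $(v,y)$ with $\Psi_\tau(v,y)=(q,z)$. In particular, the range of $\Psi_\tau$ contains $\Omega\times E$.

Let $(q,z)=\Psi_\tau(v,y)$ vary in a compact subset of $\Omega\times E$. Since $|u|\lesssim|W^*u|$ on $K$, the sets $D_q$ are uniformly bounded. They contain points $u_q$ with $B(u_q,\varepsilon)\subset K$ for a fixed $\varepsilon>0$. With $s=Wy-z+\tau u$ we obtain
$$\varepsilon|s|\le\langle s,u_q-u\rangle=\langle\tau u-z,\ u_q-u\rangle.$$
So $s$, and with it $v$ and $y$, is bounded uniformly in $\tau$.

Let $\tau>0$, $P:=\mathrm{Id}-(1-\tau)J$ and $\Gamma:=JP^{-1}$. Define $G_k^\tau$ by (4.1), with $1-(1-\tau)j_l$ in place of $1-j_l$. The derivative of $\Psi_\tau$ is $(\dot v,\dot y)\mapsto(W^*J\dot v,\ W\dot y+P\dot v)$. The Cauchy–Binet formula gives
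$$|\det\Psi_\tau'|=\det P\,\det(W^*\Gamma W)=G_m^\tau .$$
By continuity, $|\det\Psi'|=G_m$.

A fibre of $\Psi$ is an affine image of the product of the primal and dual solution sets, so it is convex. By the area formula [8, Section 3.3], almost every fibre is countable, and hence has at most one point. The same formula now gives (4.2).

For $\tau>0$, the maximizer $u_\tau(q,z)=\nabla f_{q,\tau}(z)$ is unique and Lipschitz continuous in $z$, and $u_\tau(\Psi_\tau(v,y))=\Pi v$. By the area formula, almost every $(q,z)\in\Omega\times E$ is the image of a point at which $\Psi_\tau'$ exists and is invertible. At such a point, Brouwer's theorem provides a local right inverse of $\Psi_\tau$ that is differentiable at $(q,z)$. We may therefore compute $\nabla_zu_\tau$ from the linearized equations $\dot u=\Gamma(\dot z-W\dot y)$ and $W^*\dot u=0$. The result is
$$H=\Gamma-\Gamma W(W^*\Gamma W)^{-1}W^*\Gamma .$$
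For the basis vectors $e_l$, Schur's formula gives
$$\langle e_l,He_l\rangle\det(W^*\Gamma W)=\det\big([W,e_l]^*\,\Gamma\,[W,e_l]\big).$$
Expand the right-hand side by Cauchy–Binet, sum over $l$ and multiply by $\det P$. Since $\det(W_I^TW_I)=\sum_{l\in I}(\det W_{I\setminus\{l\}})^2$ for $|I|=m+1$, we obtain $G_m^\tau\operatorname{tr}H=G^\tau_{m+1}$.

The area formula now yields
$$\iint\phi\,\Delta f_{q,\tau}\,dz\,dq\le\iint\phi(\Psi_\tau)\,G^\tau_{m+1}\,dv\,dy .$$
Take $\phi\ge0$ smooth with compact support in $\Omega\times E$, and let $\tau\downarrow0$. On the left, integrate by parts twice and use $f_{q,\tau}\to f_q$. On the right, use dominated convergence. This gives (4.3) for such $\phi$. Both sides of (4.3) define Radon measures on $\Omega\times E$, so it holds for all Borel $\phi\ge0$. □

Note that (4.3) controls the whole measure $\Delta f_q$, including its singular part.

**Theorem 4.2.** *Suppose that $K$ has no face of dimension $m+1$, counting $K$ itself as a face. Then, for almost all admissible $(W,q)$, the function $f$ has no kink. If $K$ is also semialgebraic, then $\gamma(f)>1/2$ for these data.*

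**Proof.** Let $\Pi$ be differentiable at $v$, let $(u,s)$ be the corresponding pair, and consider the face $F:=K\cap s^\perp$. For $u'\in F$ and $0\le t\le1$ we have $\Pi(v+t(u'-u))=u+t(u'-u)$. Hence $J$ is the identity on $\operatorname{span}F$.

If $\dim F\ge m+2$, every $I$ with $|I|=m+1$ omits an index with $j_l=1$. Then $G_{m+1}(v)=0$.

If $\dim F\le m$, then $W^*$ is injective on $\operatorname{span}F$ for almost all $W$. For these $W$ and every $(q,z)=\Psi(v,y)$, the set $\partial f_q(z)=D_q\cap F$ is a singleton.

Let $\phi$ be the indicator of those $(q,z)\in\Omega\times E$ for which $f_q$ is not differentiable at $z$. By Fubini's theorem, the right-hand side of (4.3) vanishes for almost all $W$. Thus $\Delta f(\Sigma)=0$ for almost all $(W,q)$. Apply Proposition 2.4(b) and Corollary 3.4. □

We now quantify this result for the standard cones. A *block* of type $(n,a)$ is one of the following:

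- the cone of real symmetric positive semidefinite $n\times n$ matrices ($a=1$);
- its complex Hermitian counterpart ($a=2$);
- the second-order cone in $\mathbb R^{a+2}$ ($n=2$).

The faces of a block have the dimensions
$$d_k:=k+\tfrac12ak(k-1),\qquad k=0,\dots,n.$$

We need two known facts. Almost every $v$ has $n$ distinct nonzero eigenvalues. Write them as $x_1,\dots,x_r>0$ and $-s_1,\dots,-s_{n-r}$, with $0<s_1<\dots<s_{n-r}$.

First, the image of Lebesgue measure under the eigenvalue map has a density proportional to the $a$th power of the absolute Vandermonde determinant [9, Theorem VI.2.3].

Second, $J$ has the eigenvalue $1$ with multiplicity $d_r$, the eigenvalue $0$ with multiplicity $d_{n-r}$, and the eigenvalues $x_i/(x_i+s_k)$, each counted $a$ times [23]. We call the indices of these last eigenvalues *mixed*, and we say that the $ar$ mixed indices belonging to $s_k$ form *column $k$*.

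Put $g_l:=j_l/(1-j_l)\in[0,\infty]$, so that $g_l=x_i/s_k$ for mixed $l$. For a cone $K$ and an integer $M$ define

$$\delta_K(M):=\min_{F\text{ face of }K}\ \max\{\dim F-M,\ \tfrac12(M-\dim F)\}.\tag{4.4}$$

**Lemma 4.3.** *Let $K$ be a block, and fix $r$. Let $I$ be a set of $M$ indices that contains all those with $j_l=1$ and none with $j_l=0$. Let $e=0$ or $0<e<\delta_K(M)$. Then there are numbers $\alpha_l\in[0,\frac12)$, indexed by the mixed $l\in I$ and with sum $e$, such that $w_I\prod g_l^{\alpha_l}$ is integrable over bounded sets of points $v$ with $r$ positive eigenvalues.*

**Proof.** The case $e=0$ is trivial, since $w_I\le1$. Otherwise $d_h<M<d_{h+1}$ for some $h$ with $r\le h<n$, and
$$e<\tfrac12(M-d_h),\qquad e<d_{h+1}-M.$$
We use the identity

$$d_{r+k}-d_r=ark+\tfrac12ak(k-1)+k.\tag{4.5}$$

The set $I$ has $M-d_r$ mixed indices. By (4.5), the first $h-r$ columns contain at most $d_h-d_r$ indices. So we can choose $M-d_h$ indices of $I$ in later columns. Give each of them the weight $\alpha_l=e/(M-d_h)<\frac12$, and give all other indices the weight zero.

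Let $c_k$ be the sum of $1+\alpha_l$ over the indices of $I$ in column $k$. The factors $(x_i+s_k)^a$ of the density cancel the denominators in $w_I$. The factors $|s_k-s_{k'}|^a$ contribute at most $\prod_ks_k^{a(k-1)}$. On bounded sets, the integrand times the density is therefore
$$\lesssim\prod_ks_k^{\,ar-c_k+a(k-1)}.$$
Integrate successively over $s_1<s_2<\cdots$. By (4.5), the integral is finite provided that
$$c_1+\dots+c_k<d_{r+k}-d_r\qquad(k=1,\dots,n-r).$$
For $k\le h-r$ the left-hand side is at most $ark$, which suffices. For $k>h-r$ it is at most $M-d_r+e<d_{h+1}-d_r$, which also suffices. □

**Theorem 4.4.** *Let $K$ be a product of blocks, and suppose that $\delta:=\delta_K(m+1)>0$. For almost all admissible $(W,q)$ the following hold.*

(a) *$\Delta f\in L^p_{\rm loc}$ for every $p\in[1,1+\delta)$. Equivalently, the dual solution mapping $\nabla f$ has weak derivatives in $L^p_{\rm loc}$.*

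(b) *$\gamma(f)\ge(1+\delta)/(2+\delta)\ge3/5$.*

(c) *Under* (A1) *and* (A2), *for each $\sigma>1+1/\delta$ and all $\nu$ sufficiently close to $\mu$, we have $d_H(\psi(\nu),\psi(\mu))\lesssim\ell_\sigma(\mu,\nu)$.*

**Proof.** Note that $\delta\ge\frac12$. Parts (b) and (c) follow from (a), Proposition 2.4(a) and Theorem 3.2. For (a) it is enough to treat one fixed $p\in(1,1+\delta)$.

Put $\Theta:=G_{m+1}^pG_m^{1-p}$, with $\Theta:=0$ where $G_{m+1}=0$ and $\Theta:=\infty$ where $G_m=0<G_{m+1}$. Let $W$ have independent standard normal entries. We show that $\mathbb E\,\Theta$ is locally integrable in $v$.

Consider $I$ with $|I|=m+1$ and $w_I>0$. Let $\xi=\xi^I\in\mathbb R^I$ be the vector of signed maximal minors of $W_I$. Its distribution is rotation invariant and does not depend on $v$. We have $\det(W_I^TW_I)=|\xi|^2$ and
$$G_m\ge\sum_{l\in I}w_{I\setminus\{l\}}\,\xi_l^2=w_I\sum_{l\in I}\xi_l^2/g_l .$$
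Consequently

$$\Theta\lesssim\sum_{I:\,w_I>0}w_I\,|\xi^I|^{2p}\Big(\sum_{l\in I}(\xi^I_l)^2/g_l\Big)^{1-p}.\tag{4.6}$$

Suppose that numbers $\alpha_l\in[0,\frac12)$ with sum $p-1$ are given on the mixed indices of $I$. Then
$$\Big(\sum_l\xi_l^2/g_l\Big)^{p-1}\ge\prod_l(\xi_l^2/g_l)^{\alpha_l}.$$
The vector $\zeta:=\xi/|\xi|$ is uniformly distributed on the sphere and independent of $|\xi|$. So the expectation of the $I$th term in (4.6) is at most

$$w_I\prod_lg_l^{\alpha_l}\cdot\mathbb E|\xi|^2\cdot\mathbb E\prod_l|\zeta_l|^{-2\alpha_l}\ \lesssim\ w_I\prod_lg_l^{\alpha_l}.\tag{4.7}$$

The last expectation is finite because each $2\alpha_l<1$.

It remains to choose the $\alpha_l$. Split the space of $v$ into finitely many regions according to the number of positive eigenvalues in each block $K_b$. Fix a region and a set $I$, and let $M_b$ be the number of indices of $I$ in block $b$. The function $t\mapsto\max\{t,-t/2\}$ is subadditive, and products of faces are faces. Hence
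$$\delta':=\sum_b\delta_{K_b}(M_b)\ge\delta>p-1.$$
Apply Lemma 4.3 in each block with $e=(p-1)\delta_{K_b}(M_b)/\delta'$. The resulting weights sum to $p-1$. The right-hand side of (4.7) factorizes over the blocks, so it is integrable over bounded subsets of the region.

Thus $\Theta$ is locally integrable in $v$ for almost all $W$. Fix such a $W$ that is injective and gives complete recourse, and fix a compact set $S\subset\Omega\times E$. Let $\phi\ge0$ be supported in $S$, and put $p':=p/(p-1)$. By (4.3), Hölder's inequality and (4.2),
$$\iint\phi\,\Delta f_q(dz)\,dq\le\Big(\iint\phi(\Psi)^{p'}G_m\Big)^{1/p'}\Big(\iint_{\Psi^{-1}(S)}\Theta\Big)^{1/p}\lesssim\|\phi\|_{L^{p'}} .$$
Therefore the measure $\Delta f_q(dz)\,dq$ has a density in $L^p_{\rm loc}(\Omega\times E)$. By Fubini's theorem, $\Delta f_q\in L^p_{\rm loc}$ for almost all $q$. The equivalence in (a) holds because $\Delta f$ dominates the Hessian. □

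**Remark 4.5.** Theorem 4.4 needs a gap in the face dimensions. There is none for an orthant. Since every natural number is a sum of three triangular numbers, there is also none at $m+1$ if $K$ has three sufficiently large real matrix blocks.

The bound in (b) is not exact for every cone. If $K$ is a single second-order cone, then $D$ is an ellipsoid of dimension $N-m$. Example 2.1 and Theorems 3.2 and 3.3 then give $\gamma(f)=(N-m)/(N-m+1)$ for all admissible data.

## 5. Exact exponents for semidefinite recourse

Now let $K=\mathbb S^n_+$, so that $d_k=\frac12k(k+1)$ and $N=d_n$. We show that each of the two terms in (4.4) corresponds to a singularity that actually occurs.

Given a subspace $V\subset\mathbb R^n$, we write matrices in blocks with respect to $V\oplus V^\perp$. Let $P_V$ be the restriction of $W^*$ to the symmetric matrices with range in $V$. Its adjoint is $y\mapsto(Wy)_{11}$. If $s\succeq0$, $u\in D$ and $\langle s,u\rangle=0$, then $u\in\partial f(Wy-s)$ for every $y$.

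The first singularity comes from faces of $K$ whose dimension exceeds $m$.

**Proposition 5.1.** *Let $k\le n$ and $d_k>m$. Then $f$ is $(d_k-m)$-singular for almost all admissible $(W,q)$.*

**Proof.** We first find a matrix in $D$ whose range $V$ has dimension $k$ and for which $P_V$ is onto. Let $\mathcal M_j$ be the manifold of positive semidefinite matrices of rank $j$. By Sard's theorem we may assume that $q$ is a regular value of $W^*$ on each $\mathcal M_j$.

Let $\hat u$ be an extreme point of $D$, of rank $j$. Then $P_{\operatorname{range}\hat u}$ is injective, so $d_j\le m$ and $j<k$. This is Pataki's bound [12]. Use blocks adapted to the range of $\hat u$. Regularity says that $W^*$ maps $\{\dot u:\dot u_{22}=0\}$ onto $\mathbb R^m$. Equivalently, $\dot u\mapsto\dot u_{22}$ is surjective on $\ker W^*$. So the Schur complement $u_{22}-u_{21}u_{11}^{-1}u_{12}$, restricted to $\{W^*u=q\}$, is a submersion at $\hat u$. It takes every small positive semidefinite value of rank $k-j$. Thus $D\cap\mathcal M_k$ is a nonempty manifold.

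The matrices $u\in\mathcal M_k$ for which $P_{\operatorname{range}u}$ is not onto form the zero set of an analytic function on the connected manifold $\mathcal M_k$. For almost all $W$ this function is not identically zero, so its zero set is null. By the coarea formula it is also null in $D\cap\mathcal M_k$ for almost all $q$. This gives the required $V$.

For $V'$ near $V$, the map $P_{V'}$ is onto and has a nontrivial kernel. Hence $D$ contains a segment of matrices with range $V'$, whose length is bounded below. This segment lies in $\partial f(Wy-s)$ for every $y$ and every $s\succeq0$ with kernel $V'$.

As $V'$ varies, these $s$ form a manifold of dimension $N-d_k$, whose tangent vectors satisfy $\dot s_{11}=0$. Since $P_V^*$ is injective, $(s,y)\mapsto Wy-s$ is an immersion. So $\operatorname{diam}\partial f$ is bounded below on a submanifold of codimension $d_k-m$. The $t$-neighbourhood of a bounded piece of it has volume $\gtrsim t^{d_k-m}$. □

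The second singularity comes from exceptional faces of smaller dimension that meet $D$ in an edge.

**Proposition 5.2.** *Let $m+1=d_r+i$ with $r\ge2$, $1\le i\le r$ and $n\ge r+2$. Then $f$ is $(1+i/2)$-singular for all $(W,q)$ in a nonempty open set of admissible data.*

**Proof.** For $Y\in\mathbb R^{r\times(n-r)}$ and positive definite matrices $U$ and $S$ of orders $r$ and $n-r$, put
$$u(U,Y):=\begin{pmatrix}U&UY\\Y^TU&Y^TUY\end{pmatrix},\qquad s(S,Y):=\begin{pmatrix}YSY^T&-YS\\-SY^T&S\end{pmatrix}.$$
These matrices are positive semidefinite, and their product is zero. The triples $(U_1,U_2,Y)$ are local coordinates for the pairs $u_1,u_2\in\mathcal M_r$ with a common range, where $u_k:=u(U_k,Y)$. Define
$$\Phi(U_1,U_2,Y):=(W^*u_1-q,\ W^*u_2-q).$$

*Step 1: an edge that persists.* Let $\Lambda$ be diagonal of order $r$, with distinct positive entries and trace $r$. Every matrix with zero diagonal has the form $\Lambda\Xi-\Xi\Lambda$. Choose $\Xi$ so that this commutator is a cyclic permutation matrix, and hence invertible.

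For $b\in\mathbb R^r$ put $A(b):=(b,\Xi b,0,\dots,0)\in\mathbb R^{r\times(n-r)}$. The equation $A(b)+\Lambda A(b')=0$ implies $b=-\Lambda b'$ and $(\Lambda\Xi-\Xi\Lambda)b'=0$, so $b=b'=0$. Hence, with $A_l:=A(e_l)$ for $l\le i$, the $2i$ matrices $A_l,\Lambda A_l$ are linearly independent.

Write $Wy=\sum y_lW_l$, and choose the $W_l$ as follows. Let $W_1:=I_n$. Let $W_2,\dots,W_{d_r-1}$ vanish outside the upper left block, in such a way that the upper left blocks of $W_1,\dots,W_{d_r-1}$ form a basis of $(I_r-\Lambda)^\perp$. Let the remaining $i$ matrices have zero diagonal blocks and upper right blocks $A_1,\dots,A_i$. Put $q:=W^*u(I_r,0)$.

Then $\Phi(I_r,\Lambda,0)=0$. The components of the derivative of $\Phi$ at this point are
$$\langle(W_l)_{11},\dot U_k\rangle\quad(l<d_r),\qquad2\langle U_kA_l,\dot Y\rangle\quad(l\le i),\qquad k=1,2.$$
They are linearly independent, so $\Phi'$ is onto. In particular $q\in\operatorname{int}W^*K=W^*(\operatorname{int}K)$. Since $W$ is injective and $W_1=I_n$, the data are admissible.

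By the implicit function theorem, all nearby data have a nearby zero of $\Phi$ at which $\Phi'$ is onto and $u_1\ne u_2$. Let $V$ be the common range of $u_1$ and $u_2$. At this zero and at neighbouring zeros, $P_V$ has rank at least $d_r-1$, and hence

$$\ker P_V=\mathbb R(u_1-u_2).\tag{5.1}$$

Fix such data. After an orthogonal change of coordinates, the zero has $Y=0$.

*Step 2: the right-hand sides that expose these edges.* Near this point, the zeros of $\Phi$ form a manifold of dimension $r(n-r)+2d_r-2m=r(n-r)-2i+2$. By (5.1), its tangent vectors with $\dot Y=0$ form a plane. Choose a submanifold $\mathcal Z$ of dimension $r(n-r)-2i$ through the point, with tangent space complementary to this plane. Consider the map
$$\big((U_1,U_2,Y),S,y\big)\mapsto Wy-s(S,Y),\qquad(U_1,U_2,Y)\in\mathcal Z.$$
Its domain has dimension $N-1-i$.

We claim that it is an immersion at the chosen point with $S=I_{n-r}$ and $y=0$. Suppose $W\dot y=\dot s$. Since $W^*\dot u_1=0$,
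$$0=\langle\dot s,\dot u_1\rangle=-2\langle\dot Y,U_1\dot Y\rangle.$$
So $\dot Y=0$, and the tangent vector to $\mathcal Z$ vanishes. Then $W\dot y$ vanishes outside its lower right block. It follows that $(\dot y,0)$ is orthogonal to the range of $\Phi'$. Thus $\dot y=0$ and $\dot S=0$, which proves the claim.

The image of a small neighbourhood is a submanifold $\mathcal N\subset E$ of codimension $1+i$. At $z=Wy-s\in\mathcal N$, the vector $u_1-u_2$ is normal to $\mathcal N$. Indeed, $W^*(u_1-u_2)=0$. Also $\langle u_k,\dot s\rangle=0$, because $\langle u_k,\cdot\rangle$ attains its minimum over $K$ at $s$.

*Step 3: a neighbourhood with two different widths.* Let $z=Wy-s$ vary in a small compact piece of $\mathcal N$, on which $|u_1-u_2|\ge\varepsilon_0>0$. Let $h$ be a normal vector at $z$ with
$$|h|\le t^{1/2},\qquad|\langle h,u_1-u_2\rangle|\le t.$$
By the tubular neighbourhood theorem, the points $z+h$ fill a set of volume $\gtrsim t^{1+i/2}$.

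Use blocks adapted to $V$. By (5.1), the range of $P_V^*$ is the orthogonal complement of $u_1-u_2$. So there is $y'$ with $|y'|\lesssim t^{1/2}$ such that $h':=h-Wy'$ satisfies $|h'_{11}|\lesssim t$. The other blocks of $h'$ are $O(t^{1/2})$. The only nonzero block of $s$ is $s_{22}$, which is uniformly positive definite. Taking a Schur complement shows that $s-h'+CtI_n\succeq0$ for a constant $C$ and all small $t$.

For $u\in D$ we have
$$\langle z+h,u\rangle=q^T(y+y')-\langle s-h',u\rangle.$$
Here $\langle s-h',u\rangle\ge-Ct\operatorname{tr}u$, while $|\langle s-h',u_k\rangle|\lesssim t$. Therefore $\langle z+h,u_k\rangle\ge f(z+h)-C't$ for $k=1,2$.

Put $e:=(u_1-u_2)/|u_1-u_2|$, and let $g_\pm\in\partial f(z+h\pm Mte)$. Then
$$\langle g_+,e\rangle\ge\frac{f(z+h+Mte)-f(z+h)}{Mt}\ge\langle u_1,e\rangle-\frac{C'}M.$$
In the same way $\langle g_-,e\rangle\le\langle u_2,e\rangle+C'/M$. For a large fixed $M$ this gives $\omega(z+h,2Mt)>\varepsilon_0/2$, and the assertion follows. □

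We can now prove the result announced in the introduction.

**Theorem 5.3.** *Let $K=\mathbb S^n_+$ and $1\le m<\frac12n(n+1)$. Let $r,i,\delta_m,\gamma_m$ be as in* (1.4).

(a) *For almost all admissible data, $\gamma(f)\ge\gamma_m$.*

(b) *If $i=0$ or $3i\ge2r+2$, then $\gamma(f)=\gamma_m$ for almost all admissible data.*

(c) *In the remaining cases, if $m\ge2$ and $n\ge r+2$, then $\gamma(f)=\gamma_m$ for almost all data in a nonempty open set.*

(d) *For the data in* (b) *and* (c), *and under* (A1) *and* (A2), *the local estimate $d_H(\psi(\nu),\psi(\mu))\lesssim\ell_\sigma(\mu,\nu)$ holds for $\sigma>1+1/\delta_m$. In the unconstrained model it fails for $\sigma<1+1/\delta_m$.*

*In particular, for almost all admissible data, $\gamma(f)=1/2$ if $m+1$ is a triangular number and $\gamma(f)\ge3/5$ otherwise.*

**Proof.** Since $d_{r+1}-d_r=r+1$, we have $\delta_K(m+1)=\delta_m$. So (a) follows from Theorem 4.4 if $i\ge1$, and from Corollary 3.4 if $i=0$.

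In case (b), $f$ is $(1+\delta_m)$-singular by Proposition 5.1, applied with $k=r$ if $i=0$ and with $k=r+1$ otherwise. In case (c) we have $r\ge2$ and $\delta_m=i/2$, and $f$ is $(1+\delta_m)$-singular by Proposition 5.2.

In both cases Theorem 3.3 gives $\gamma(f)\le\gamma_m$ and the negative part of (d). The positive part of (d) is Theorem 4.4(c). □

A $p$-singular function is not $p'$-regular for any $p'>p$. So, for the data in (b) and (c), the Sobolev threshold $1+\delta_m$ in Theorem 4.4(a) cannot be raised either.

The case $m=1$, which is excluded from (c), can be settled directly.

**Example 5.4.** Let $m=1$ and $n\ge2$. Every admissible $D$ is affinely isomorphic to $\{u\succeq0:\operatorname{tr}u=1\}$, so we may take $f=\lambda_{\max}$. Let $g(z)>0$ be the gap between the two largest eigenvalues of $z$, and put $\bar u:=\nabla f(z)$. For $u\in\partial f(z')$,
$$\tfrac12g(z)|u-\bar u|^2\le\langle z,\bar u-u\rangle\le|z-z'|\,|u-\bar u|.$$
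Hence $\kappa\le4/g$. The eigenvalue density gives $\operatorname{vol}\{z\in B:g(z)<t\}\lesssim t^2$, so $f$ is $2$-regular. It is $2$-singular by Proposition 5.1 with $k=2$. Thus $\gamma(f)=2/3$ for all admissible data.

## 6. Conclusions

For complete conic recourse with random right-hand side, and under (A1) and (A2), the square-root rate found in [18] is attained in the worst case exactly when the recourse function has a kink. Linear recourse always has one. For other cones and almost all data, a kink requires a face of dimension $m+1$. For products of semidefinite and second-order cones, the distance from $m+1$ to the face dimensions gives an explicit improvement of the exponent, together with Lipschitz estimates in Wasserstein distances of finite order. For one real linear matrix inequality this improvement is best possible in the sense of Theorem 5.3.

Three questions remain open. For $\delta_m>0$ we have proved the Hölder estimate for every exponent below $\gamma_m$, but not in general for $\gamma_m$ itself. In case (c) of Theorem 5.3, data outside the open set may have a larger exponent. Finally, perturbations of random costs and of random technology or recourse matrices have not been treated.
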